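# On the Limits of Subset Selection for Subspace Approximation in Many Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a streaming algorithm can compete with the best $k$ of its $n$ input points in $\ell_p$ subspace approximation. Good subsets can be selected in one or two passes, and we ask what further passes can add. For fixed $k\ge2$ and $p\ge2$, two passes and $\mathrm{polylog}(n)$ stored points suffice to select $k$ points whose error is within a factor $(1+\epsilon)k^{p-1}$ of that of the best $k$ points, if running time is unrestricted. We prove that every fixed ratio below $k^{p-1}$ requires $\Omega(n/(rk^2))$ bits of memory in $r$ passes. We also characterize the threshold for every $p\ge1$ and every output size $s\ge k$.

For output size $k$, we then show that substantially better ratios require memory close to the size of the whole input. Let $p\ge2$, let $k$ be large, and let $n\ge k^2$. Already in dimension $k+1$, every constant ratio requires $\Omega(nk/(r\log^4k))$ bits when coordinates are $O(\log n)$-bit integers. For every fixed $\gamma>0$, the same bound holds for ratio $(1-\gamma)k^{p-1}$ when coordinates are $O(\log n)$-bit floating-point numbers.

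## 1 Introduction

Let $\mathcal X$ be a multiset of $n$ points in $\mathbb R^d$, and let $1\le p<\infty$. The error of a linear subspace $V$ is
$$\mathrm{err}_p(\mathcal X,V)=\sum_{x\in\mathcal X}d(x,V)^p ,$$
where $d(x,V)$ is the Euclidean distance. In *subset selection*, $V$ must be the span of a few input points, and we write $\mathrm{err}_p(\mathcal X,S)$ for the error of $\mathrm{span}(S)$. There are two natural benchmarks:
$$\mathrm{opt}_k(\mathcal X)=\min_{\dim V\le k}\mathrm{err}_p(\mathcal X,V),\qquad \mathrm{sub}_k(\mathcal X)=\min_{S\subseteq\mathcal X,\ |S|\le k}\mathrm{err}_p(\mathcal X,S).$$
For $p=2$, computing $\mathrm{sub}_k$ is the column subset selection problem in the squared Frobenius norm.

Adaptive sampling selects good subsets, but its number of passes grows with $k$ [14, 15]. Deshpande and Pratap [11] proposed simulating it by a Markov chain. For $p=2$, their two-pass algorithm selects $O(k\log k/\epsilon)$ points with expected error at most $(1+\epsilon)\mathrm{opt}_k$.

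Against $\mathrm{opt}_k$ there is little room for improvement. For $p=2$, there are inputs on which every $k$ points lose a factor close to $k+1$, and inputs on which about $k/\epsilon$ points are needed for ratio $1+\epsilon$ [13, 19]. However, these inputs simply contain no good small subset. They leave open what an algorithm can do when one exists. In particular, one might hope that each extra pass finds another point of the best subset, so that $k$ passes come close to $\mathrm{sub}_k$. We show that small-memory algorithms cannot do this.

### 1.1 Our results

All ratios below are measured against $\mathrm{sub}_k$. Let $\rho_p(k,s)$ be the least number such that $\mathrm{sub}_s(\mathcal X)\le\rho_p(k,s)\,\mathrm{opt}_k(\mathcal X)$ for all finite $\mathcal X$ in all dimensions.

- **Passes after the second do not improve the ratio.** Fix $p\ge1$ and $2\le k\le s$, and allow $s$ output points. Two passes and $\mathrm{polylog}(n)$ stored points achieve ratio $(1+\epsilon)\rho_p(k-1,s-1)$ (Proposition 4). Every fixed ratio below $\rho_p(k-1,s-1)$ needs $\Omega(n/(rk^2))$ bits in $r$ passes (Theorem 7). For $s=k$ and $p\ge2$, the threshold is exactly $k^{p-1}$.

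- **About $k/\epsilon$ points are needed to compete with $k$ points.** For $p=2$ and fixed $k\ge2$ and $\epsilon$, ratio $1+\epsilon$ requires $s\ge1+(k-1)/\epsilon$, unless the product of passes and memory is $\Omega(n/k^2)$ (Corollary 8). Thus the subset size in [11] is within an $O(\log k)$ factor of the best possible for such algorithms, even against the weaker benchmark.

- **Substantially better ratios cost nearly the whole input.** Let $s=k$ be large, $p\ge2$, $n\ge k^2$ and $d=k+1$. Every constant ratio on $O(\log n)$-bit integers needs $\Omega(nk/(r\log^4k))$ bits. So does ratio $(1-\gamma)k^{p-1}$, for fixed $\gamma>0$, on $O(\log n)$-bit floating-point numbers (Theorem 13). These inputs have $O(nk\log n)$ bits in total, so both bounds are tight up to $\mathrm{polylog}(n)$ factors when $r\le\mathrm{polylog}(n)$.

The lower bounds are our contribution. They are unconditional and hold for randomized algorithms with unlimited running time. The upper bounds are short applications of known tools, also with unrestricted running time, and are included to show tightness.

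## 2 Previous work

### 2.1 Subset selection

Volume sampling gives $\rho_2(k,k)=k+1$ [13]. Guruswami and Sinop [19] extended the analysis to larger subsets, and Dan et al. [9] determined the corresponding factor for $k$ columns and entrywise $\ell_p$ error, for $p\ge2$. Simplices are standard hard examples for such bounds [10, 13], and we use one as a building block.

Boutsidis [5] remarked that lower bounds against the best subset would say more about the difficulty of selection. Çivril [7] ruled out a polynomial-time approximation scheme under the Unique Games Conjecture. Shitov [24] proved NP-completeness, using entries at widely separated scales, as we also do. Altschuler et al. [4] compare greedy selection with the best subset for the objective of captured squared norm. Their output size depends on the conditioning of that subset.

### 2.2 Streaming and sketching

Cohen, Musco and Musco [8] give one-pass subset selection for $p=2$. Deshpande and Pratap [12] give one-pass selection with additive error for all $p$. The coresets of Woodruff and Yasuda [26] give multiplicative error for $p\ne2$.

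Memory and communication lower bounds are known for the benchmark $\mathrm{opt}_k$ [6, 17, 21]. For fixed $k$, $d$ and $\epsilon$, such bounds cannot grow polynomially with $n$, because of the algorithms just mentioned. Mahabadi et al. [23] prove multi-pass lower bounds for volume maximization in turnstile streams, which is a different objective in a different model. We know of no earlier multi-pass lower bound that grows polynomially with $n$ for the benchmark $\mathrm{sub}_k$.

### 2.3 Communication and proof checking

We reduce from multiparty set disjointness, which was introduced to streaming by Alon, Matias and Szegedy [3]. Section 5 verifies an intersection by algebraic checks on a short witness, in the spirit of [1, 2]. Creating one object for each check and each possible answer follows Feige et al. [16]. Replacing several equations by a random combination is the usual fingerprinting idea of Freivalds. All properties of our checks are proved here.

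## 3 Background

**Streaming model.** An algorithm makes $r$ passes over a stream of at most $n$ points, in a fixed adversarial order. Between consecutive points it keeps a state of at most $M$ bits. Computation is unrestricted, and a random string is available for free. The output is a list of at most $s$ vectors. The algorithm has *ratio* $\alpha$ if, on every input, with probability at least $2/3$, its output $S$ consists of input points and satisfies $\mathrm{err}_p(\mathcal X,S)\le\alpha\,\mathrm{sub}_k(\mathcal X)$.

An *$O(\log n)$-bit floating-point number* has the form $a2^e$, where $a$ and $e$ are integers of $O(\log n)$ bits.

**Proposition 1** (from [9, 19]). *For $1\le k\le s$,*
$$1+\frac ks\le\rho_2(k,s)\le\frac{s+1}{s+1-k}.$$
*For $p\ge2$, we have $\rho_p(k,k)=(k+1)^{p-1}$.*

*Proof.* The first statement is Theorem 4.1 and Lemma 6.2 of [19].

For $p\ge2$, Dan et al. [9] show that every matrix has $k$ columns whose span approximates it, in entrywise $\ell_p$ norm, within a factor $(k+1)^{1-1/p}$ of the best rank-$k$ matrix. Euclidean space embeds linearly in a finite-dimensional $\ell_p$ space with distortion arbitrarily close to $1$. Applying their theorem to the embedded points and taking $p$-th powers gives $\rho_p(k,k)\le(k+1)^{p-1}$.

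For the converse, let $a_1,\dots,a_k$ be the standard basis of $\mathbb R^k$, and let $a_0=-\sum_{t\ge1}a_t$. Take the $k+1$ points $(Ha_t,1)$. The subspace $\mathbb R^k\times\{0\}$ has error $k+1$. Given $t$, let $\xi$ solve $\langle a_{t'},\xi\rangle=-1$ for all $t'\ne t$. The points other than the $t$-th span the hyperplane with normal $(\xi/H,1)$. Since $\langle a_t,\xi\rangle+1=k+1$, the error of this hyperplane tends to $(k+1)^p$ as $H\to\infty$. ∎

**Proposition 2** (Gronemeier [18], Jayram [20]). *Suppose $g\ge2$ players hold subsets of a universe of size $U$. The sets are promised either to be pairwise disjoint, or to have one element common to all of them and be otherwise pairwise disjoint. Every public-coin protocol that distinguishes these cases with error at most $2/5$ communicates $\Omega(U/g)$ bits in total.*

We call these the *disjoint* and *intersecting* cases. If each player supplies one segment of a stream, they can simulate an $r$-pass algorithm with at most $rgM$ bits.

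**Proposition 3** ([8] for $p=2$; [26, Theorems 1.3 and 1.4] otherwise). *For $p\ge1$ and $0<\delta<1$, every finite point set has a weighted subset of $(2s/\delta)^{O_p(1)}$ points that preserves the error of every subspace of dimension at most $s$ within a factor $1\pm\delta$.*

Such a subset is called a *$\delta$-coreset*. The standard merge-and-reduce method, with accuracy $O(\delta/\log n)$ per level, builds one in a single pass while storing $\mathrm{poly}(s,1/\delta,\log n)$ weighted points.

## 4 The optimal ratio for $\ell_p$ subset selection in two or more passes

### 4.1 An upper bound in 2 passes by coresets

The first pass of Algorithm 1 builds a coreset, which lets it evaluate any candidate subset. The second pass tries every input point as one member of the output.

> **Algorithm 1.**
> **Input:** a stream $\mathcal X$, integers $2\le k\le s$, and $\epsilon\in(0,1)$.
> 1. In the first pass, build an $(\epsilon/3)$-coreset $C$ for subspaces of dimension at most $s$.
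> 2. In the second pass, for each point $x$, find $T_x\subseteq C$ with $|T_x|\le s-1$ that minimizes the weighted error $\mathrm{err}_p(C,\{x\}\cup T_x)$. Keep the best set $\{x\}\cup T_x$ seen so far.
>
> **Output:** the set kept at the end.

**Proposition 4.** *For fixed $p\ge1$, Algorithm 1 stores $\mathrm{poly}(s,1/\epsilon,\log n)$ weighted points and has ratio $(1+\epsilon)\rho_p(k-1,s-1)$.*

*Proof.* Let $S^*$ attain $\mathrm{sub}_k(\mathcal X)$. We may assume that it contains a point $x\ne0$. Let $\pi$ be the projection onto $x^\perp$. Let $C'$ consist of the points $w_c^{1/p}\pi c$, where $w_c$ is the weight of $c\in C$. For every set $T$,
$$\mathrm{err}_p(C,\{x\}\cup T)=\mathrm{err}_p(C',\pi T).$$
The span of $\pi S^*$ has dimension at most $k-1$. Hence
$$\mathrm{err}_p(C,\{x\}\cup T_x)\le\mathrm{sub}_{s-1}(C')\le\rho_p(k-1,s-1)\,\mathrm{err}_p(C,S^*).$$
Returning from $C$ to $\mathcal X$ loses a factor $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ∎

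On integer inputs the weights need few bits. At each level they can be rounded up to multiples of that level's accuracy, and the guarantee for the zero subspace bounds them by $O(\sum_x\|x\|^p)$.

### 4.2 A matching lower bound in $r$ passes by set disjointness

Fix $p\ge1$, $2\le k\le s$ and $1\le\alpha<\rho_p(k-1,s-1)$. We start from an input with a good subspace $V$ but no good subset. We then add many labelled points, such that differences of points with equal labels lie in $V$. Lemma 6 shows that these points help only if a label is repeated.

**Lemma 5.** *There are a finite set $Y\subset\mathbb Z^D$ and linearly independent $v_1,\dots,v_{k-1}\in\mathbb Z^D$, with span $V$, such that $\mathrm{sub}_{s-1}(Y)>\alpha\,\mathrm{err}_p(Y,V)$.*

*Proof.* The definition of $\rho_p$ gives such points and vectors with real coordinates. Give each point of $Y$ a small nonzero entry in a new coordinate of its own. This cannot decrease $\mathrm{sub}_{s-1}(Y)$, because deleting the new coordinates is a linear contraction. It changes $\mathrm{err}_p(Y,V)$ by an arbitrarily small amount.

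The points of $Y$ are now linearly independent. Both sides of the inequality are therefore continuous under small perturbations of the points and of the $v_l$. Perturb them to rational vectors and clear denominators. ∎

Put $v_k=0$, and fix $\eta>0$ such that
$$(1+\eta)^p\,\alpha\,\bigl(\mathrm{err}_p(Y,V)+\eta\bigr)<\mathrm{sub}_{s-1}(Y).\tag{1}$$
Let $N=\lfloor n/2\rfloor$. Choose positive integers $\Lambda,\Gamma,H$, in this order and each polynomial in $n$, such that
$$\eta\Lambda\ge s(N+1)^{s}\max_l\|v_l\|,\qquad \eta\Gamma^p\ge n(\Lambda sN^s)^p,\qquad H\ge\max\{\Lambda,\ \Gamma\,\mathrm{sub}_{s-1}(Y)^{1/p}\}.$$

Given $A_1,\dots,A_k\subseteq[N]$, define $\mathcal X\subset\mathbb R\times\mathbb R^{s-1}\times\mathbb R^D$ as follows. It contains the *base points* $(0,0,\Gamma y)$ for $y\in Y$. For each $l\in[k]$ and $j\in A_l$, it also contains the point
$$x_{l,j}=\bigl(H,\ \Lambda(j,j^2,\dots,j^{s-1}),\ v_l\bigr),$$
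whose *label* is $j$. Under the promise of Proposition 2, $|\mathcal X|\le n$ for large $n$.

**Lemma 6.** *In the intersecting case, every $S\subseteq\mathcal X$ with $|S|\le s$ and $\mathrm{err}_p(\mathcal X,S)\le\alpha\,\mathrm{sub}_k(\mathcal X)$ contains two distinct points with the same label.*

*Proof.* Let $j^*$ be the common element. The span of $x_{1,j^*},\dots,x_{k,j^*}$ contains each vector $x_{l,j^*}-x_{k,j^*}=(0,0,v_l)$. Also, $\|x_{l,j}-x_{l,j^*}\|\le\Lambda sN^s$ for all $j$. Therefore
$$\mathrm{sub}_k(\mathcal X)\le\Gamma^p\bigl(\mathrm{err}_p(Y,V)+\eta\bigr).$$
By (1), it suffices to prove that every $S$ with $|S|\le s$ and no repeated label satisfies
$$\mathrm{err}_p(\mathcal X,S)\ge(1+\eta)^{-p}\,\Gamma^p\,\mathrm{sub}_{s-1}(Y).\tag{2}$$

If $S$ has no labelled point, then $x_{1,j^*}$ is at distance at least $H$ from its span, and (2) follows.

Otherwise, the base points of $S$ come from a set $T\subseteq Y$ with $|T|\le s-1$. As the labels in $S$ are distinct, Lagrange interpolation gives a polynomial $\phi(t)=\sum_{a=0}^{s-1}\phi_at^a$, with coefficients in $\mathbb R^D$, such that $\phi(j)=v_l$ whenever $x_{l,j}\in S$. The denominators in the interpolation formula are nonzero integers. Hence
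$$\sum_a\|\phi_a\|\le s(N+1)^s\max_l\|v_l\|\le\eta\Lambda .$$
Define the linear map
$$\Phi(h,u,y)=y-\frac hH\,\phi_0-\sum_{a=1}^{s-1}\frac{u_a}{\Lambda}\,\phi_a .$$
It has operator norm at most $1+\eta$, sends the labelled points of $S$ to zero, and sends $(0,0,\Gamma y)$ to $\Gamma y$. Thus $\Phi(\mathrm{span}(S))=\mathrm{span}(T)$, and for each $y\in Y$,
$$\Gamma\,d(y,\mathrm{span}(T))\le(1+\eta)\,d\bigl((0,0,\Gamma y),\mathrm{span}(S)\bigr).$$
Summing $p$-th powers gives (2). ∎

**Theorem 7.** *Fix $p\ge1$, $2\le k\le s$ and $1\le\alpha<\rho_p(k-1,s-1)$. For all sufficiently large $n$, every $r$-pass algorithm with output size $s$ and ratio $\alpha$ uses $\Omega(n/(rk^2))$ bits. The constant in $\Omega$ is absolute. The hard inputs have dimension independent of $n$, and integer coordinates of $O(\log n)$ bits, where this constant depends on the fixed parameters.*

*Proof.* We use $k$ players. Player $l$ supplies the points $x_{l,j}$ for $j\in A_l$, and player 1 also supplies the base points. They simulate the algorithm. The last player answers "intersecting" exactly when the output contains two distinct points with the same label.

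Suppose the algorithm succeeds. In the intersecting case the answer is correct by Lemma 6. In the disjoint case it is correct because the input has no repeated label. Proposition 2 now gives $rkM=\Omega(N/k)$. ∎

Substituting the values from Proposition 1 gives the following.

**Corollary 8.** *Fix $k\ge2$. For large $n$, each of the following requires $\Omega(n/(rk^2))$ bits in $r$ passes:*

1. *output size $k$ and a fixed ratio below $k^{p-1}$, for fixed $p\ge2$;*
2. *output size $s$ with $k\le s<1+(k-1)/\epsilon$ and ratio $1+\epsilon$, for $p=2$ and fixed $\epsilon>0$.*

## 5 Near-optimal memory bounds for selecting $k$ points

In Section 4, each point represents one element of a set. To obtain a bound near $nk$, each point must carry nearly $k$ bits that the algorithm needs. We encode the players' sets in the coefficients of linear systems, compress each system to one equation, and turn each equation into a point.

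Throughout the construction, $p\ge2$, $n\ge k^2$, and $L$ is an integer with $32\le L\le k^{1/12}$. Round $n$ down to a power of two, so that now $n\ge k^2/2$. Let $m\ge1$ be the largest integer for which
$$w:=1+2L^m+(m+1)L^{m+1}\le k/L .$$
Put
$$\kappa=L^m,\qquad K=k-w,\qquad R=mL^2,\qquad N=\left\lfloor \frac n{4kR^2}\right\rfloor .$$
Since $8R^2=8m^2L^4\le L^{2m/3}k^{1/3}\le k$, we have $N\ge1$. Maximality of $m$ gives $k/L<6mL^2\kappa$. Together with $m\le\log_2k$, this yields
$$N\kappa^2=\Omega\!\left(\frac{nk}{L^{10}\log^4k}\right).\tag{3}$$

Let $I=\{0,\dots,L-1\}^m$, a set of size $\kappa$. For $i\in I$, write $\mathrm{val}(i)=\sum_{a=1}^mL^{a-1}i_a$. There are $L$ players, and player $l$ holds a set $A_l\subseteq[N]\times I\times I$.

### 5.1 Encoding set disjointness by linear systems

We use a vector $z\in\mathbb R^w$ of unknowns, with coordinates
$$b,\qquad u_i,\ v_i\quad(i\in I),\qquad q_{l,i},\ q_{l,i,a}\quad(l\in[L],\ i\in I,\ a\in[m]).$$
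The coordinates $b,u,v$ are meant to name a common element, and the $q$ coordinates to certify that each player holds it.

For $l\in[L]$, $c\in I$, $\beta\in[N]$ and $\lambda,\mu\in\{0,\dots,R-1\}$, the system $E(l,c,\beta,\lambda,\mu)$ consists of the following equations.

- **(E1)** $b=\beta$.
- **(E2)** $\sum_iu_i=1$, and $u_i=0$ for each $i$ with $\langle c,i\rangle\ne\lambda$. Likewise, $\sum_jv_j=1$, and $v_j=0$ for each $j$ with $\langle c,j\rangle\ne\mu$.
- **(E3)** $\sum_ac_a\,q_{l,i,a}=\lambda\,q_{l,i}$ for each $i\in I$.
- **(E4)** $\mathrm{val}(i)\,q_{l,i}-\sum_aL^{a-1}q_{l,i,a}=\sum_{j:\,(\beta,i,j)\notin A_l}v_j$ for each $i\in I$.

Player $l$ can write down this system alone. It has at most $4\kappa+3\le n$ equations. In each equation, the coefficients and the constant term are integers whose absolute values sum to at most $n$.

We say that $z$ *nearly satisfies* a system if every equation holds within additive error $1/n$. A pair $(l,c)$ is *active at $z$* if $z$ nearly satisfies $E(l,c,\beta,\lambda,\mu)$ for some $\beta,\lambda,\mu$. There are $L\kappa$ pairs in total.

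**Lemma 9.**

1. *In the intersecting case, there is a vector $z^*$ that, for every pair $(l,c)$, exactly satisfies one of that pair's systems. Its coordinate $b$ lies in $[N]$. Every other coordinate has the form $h/h'$, with integers $|h|<L$ and $1\le h'\le\kappa$.*
2. *In the disjoint case, at most $2\kappa$ pairs are active at any $z\in\mathbb R^w$.*

*Proof.* (1) Let $(\beta^*,i^*,j^*)$ be the common element. Set $b=\beta^*$, and let $u$ and $v$ be the indicator vectors of $i^*$ and $j^*$. Set $q_{l,i^*}=0$, and
$$q_{l,i}=\frac{\mathbf 1[(\beta^*,i,j^*)\notin A_l]}{\mathrm{val}(i)-\mathrm{val}(i^*)}\quad(i\ne i^*),\qquad q_{l,i,a}=i^*_a\,q_{l,i}\quad(i\in I).$$
For a pair $(l,c)$, take $\beta=\beta^*$, $\lambda=\langle c,i^*\rangle$ and $\mu=\langle c,j^*\rangle$. Then (E1)–(E3) hold, and (E4) becomes
$$(\mathrm{val}(i)-\mathrm{val}(i^*))\,q_{l,i}=\mathbf 1[(\beta^*,i,j^*)\notin A_l].$$
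For $i\ne i^*$ this is the definition of $q_{l,i}$. For $i=i^*$ both sides are zero.

(2) First note that, for every nonzero $\Delta\in\mathbb R^m$,
$$\bigl|\{c\in I:\ |\langle c,\Delta\rangle|<\|\Delta\|_\infty/2\}\bigr|\le\kappa/L.\tag{4}$$
Indeed, choose $a$ with $|\Delta_a|=\|\Delta\|_\infty$ and fix the other coordinates of $c$. At most one value of $c_a$ satisfies the inequality.

Fix $z$, and suppose it nearly satisfies some system. Let $i^*$ maximize $|u_i|$ and let $j^*$ maximize $|v_j|$. By (E2), both maxima are at least $(1-1/n)/\kappa>1/n$. So every nearly satisfied system has $\lambda=\langle c,i^*\rangle$ and $\mu=\langle c,j^*\rangle$. By (E1), all these systems have the same value $\beta=\beta^*$.

Suppose player $l$ has more than $\kappa/L$ active pairs. We claim that $(\beta^*,i^*,j^*)\in A_l$.

For $j\ne j^*$, apply (4) to $j-j^*$. Some active pair $(l,c)$ has $\langle c,j\rangle\ne\langle c,j^*\rangle$, so $|v_j|\le1/n$ by (E2). If the claim were false, the right side of (E4) at $i=i^*$ would therefore be at least $1-\kappa/n$.

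Next put $\Delta_a=q_{l,i^*,a}-i_a^*\,q_{l,i^*}$. By (E3), $|\langle c,\Delta\rangle|\le1/n$ for every active pair $(l,c)$. Hence (4) gives $\|\Delta\|_\infty\le2/n$. The left side of (E4) at $i=i^*$ equals $-\sum_aL^{a-1}\Delta_a$, so it is at most $2\kappa/n$. Since $1-3\kappa/n>1/n$, the claim follows.

The triple $(\beta^*,i^*,j^*)$ depends only on $z$. As the sets are pairwise disjoint, at most one player has more than $\kappa/L$ active pairs. The total number of active pairs is thus at most $\kappa+L\cdot\kappa/L=2\kappa$. ∎

### 5.2 Compressing each system to one equation

Create $K$ *slots* $t\in[K]$, and distribute them as evenly as possible among the $L\kappa$ pairs $(l,c)$. A *test* $\omega$ consists of a slot $t(\omega)$ and one of the $NR^2$ systems of that slot's pair. There are at most $n/4$ tests.

Write the equations of the system of $\omega$ as $g_1(z)=0,\ g_2(z)=0,\dots$, and define
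$$f_\omega(z)=\sum_h\xi_{\omega,h}\,g_h(z).$$
Here the $\xi_{\omega,h}$ are independent and uniform in $[Q]$, with $Q=n^{11}$. The coefficients and constant term of $f_\omega$ are integers whose absolute values sum to at most $Qn^2=n^{13}$.

Say that $z$ *fools* $\omega$ if $|f_\omega(z)|\le1/(8n)$, although $z$ does not nearly satisfy the system of $\omega$.

**Lemma 10.** *For any fixed sets $A_l$, with probability at least $19/20$, every $z$ with $\|z\|_\infty\le n^5$ fools fewer than $2w$ tests.*

*Proof.* Take a grid of spacing $1/(8Qn^3)$ in $[-n^5,n^5]^w$. It has at most $(17Qn^8)^w$ points. Moving $z$ to a nearest grid point $z'$ changes each $f_\omega$ and each $g_h$ by at most $1/(8n)$. So if $z$ fools $\omega$, then
$$|f_\omega(z')|\le\frac1{4n},\qquad\text{and}\qquad |g_h(z')|>\frac1{2n}\ \text{ for some equation }g_h\text{ of }\omega.\tag{5}$$

Fix $z'$ and $\omega$ for which such an $h$ exists, and condition on all coefficients except $\xi_{\omega,h}$. At most one value of $\xi_{\omega,h}$ satisfies the first inequality. So (5) has probability at most $1/Q$, independently for different tests. A union bound over grid points and sets of $2w$ tests bounds the failure probability by
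$$(17Qn^8)^w\,n^{2w}\,Q^{-2w}=(17/n)^w\le1/20.\qquad∎$$

### 5.3 From equations to points

To an affine function $f$ on $\mathbb R^k$, associate the point
$$P(f)=(n^6\,\nabla f,\ f(0))\in\mathbb R^{k+1}.$$
For $\zeta\in\mathbb R^k$, the inner product of $P(f)$ with $(n^{-6}\zeta,1)$ equals $f(\zeta)$. Selecting $k$ points thus corresponds to selecting $k$ equations and solving them.

Write $\zeta=(z,y)\in\mathbb R^w\times\mathbb R^K$. The input $\mathcal X$ consists of the points of the following functions.

| Type | Functions |
|---|---|
| Simplex | $\sigma_t=1+y_t$ for $t\in[K]$, and $\sigma_0=1-\sum_ty_t$ |
| Anchors | $n^{-3}z_e$, for each coordinate $z_e$ of $z$ |
| Pins | $n^{-16}(b-\beta)$ for $\beta\in[N]$; and $n^{-16}(h'z_e-h)$ for every other coordinate $z_e$ and all integers $-L<h<L$, $1\le h'\le\kappa$ |
| Tests | $n^{-16}\bigl(f_\omega(z)+\theta_{t(\omega)}\,y_{t(\omega)}\bigr)$, for each test $\omega$ |

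The simplex points determine the error, and the anchors keep $z$ bounded. The pins allow a subset to set $z=z^*$, after which a satisfied test sets its $y_t$ to zero. Only the tests depend on the players' sets. The number of points is at most $(k+1)+(w^2+N)+n/4\le n$.

We use two choices of the numbers $\theta_t$.

- **Integer version:** $\theta_t=n^{-3}$. Multiplying all points by $n^{16}$, which changes no ratio, makes every coordinate an integer of absolute value at most $n^{22}$. We analyze the points before this scaling.
- **Floating-point version:** $\theta_t=\theta^t$, where $\theta=n^{-14k-3}$. Every coordinate has the form $a2^e$ with $|a|\le n^{13}$ and $|e|=O(k^2\log n)$.

**Lemma 11.** *In the intersecting case, $\mathrm{sub}_k(\mathcal X)\le k$ in both versions.*

*Proof.* Take $z^*$ from Lemma 9, and put $\zeta^*=(z^*,0)$. For each coordinate of $z$, select a pin that vanishes at $z^*$. For each slot, select a test whose system is satisfied by $z^*$. These $w+K=k$ functions vanish at $\zeta^*$. Their gradients form a triangular matrix with nonzero diagonal. So their points span the hyperplane with normal $(n^{-6}\zeta^*,1)$.

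The distance from $P(f)$ to this hyperplane is at most $|f(\zeta^*)|$. This equals $1$ for each simplex function. Since $\|z^*\|_\infty\le n$, it is at most $n^{-2}$ for every other function. The total error is at most $K+2\le k$. ∎

Let $\mathcal X_0$ consist of the simplex and anchor points, which all players know.

**Lemma 12.** *Suppose the sets are pairwise disjoint and the event of Lemma 10 holds. Then every $S\subseteq\mathcal X$ with $|S|\le k$ satisfies*
$$\mathrm{err}_p(\mathcal X_0,S)>\begin{cases}k\,(L/6)^{p-1}&\text{in the integer version,}\\[2pt] (1-11/L)^p\,k^p&\text{in the floating-point version.}\end{cases}$$

*Proof.* Both bounds are less than $k^p$. So we may assume that every point of $\mathcal X_0$ is within distance $k$ of $\mathrm{span}(S)$. We identify the points of $S$ with their functions.

*Step 1: the selected equations have a bounded solution.* Let $\nu=(\nu_z,\nu_y,\nu_0)$ be any unit vector orthogonal to $S$. Its inner product with each point of $\mathcal X_0$ has absolute value at most $k$. The anchors give $\|n^6\nu_z\|_\infty\le n^4$, and the simplex points give $\|n^6\nu_y\|_\infty\le k+1$. Hence $1-\nu_0^2\le n^{-3}$.

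In particular, no such $\nu$ has $\nu_0=0$. The orthogonal complement of $S$ is therefore a line, and $S$ consists of $k$ linearly independent points. Choose the sign of $\nu$ so that $\nu_0\ge1-n^{-3}$, and put $\zeta=(z,y)=n^6(\nu_z,\nu_y)/\nu_0$. Then
$$\|z\|_\infty\le n^5,\qquad\|y\|_\infty\le n,\qquad d(P(f),\mathrm{span}(S))=\nu_0|f(\zeta)|\ \text{ for all }f.$$
Every function in $S$ vanishes at $\zeta$.

*Step 2: few slots are used.* Let $J$ be the set of slots of the tests in $S$. Each such test satisfies
$$|f_\omega(z)|=\theta_{t(\omega)}|y_{t(\omega)}|\le n^{-2}\le1/(8n).$$
So either $z$ fools it, or its pair is active at $z$. Lemmas 9 and 10 give
$$|J|+1\le2\kappa\left\lceil\frac K{L\kappa}\right\rceil+2w\le\frac{2K}L+3w\le\frac{5k}L.\tag{6}$$

Let $O\subseteq\{0,\dots,K\}$ index the simplex functions that are not in $S$. The simplex functions sum to $K+1$ identically, so
$$\sum_{t\in O}\sigma_t(\zeta)=K+1.\tag{7}$$
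Let $S'$ be the set of functions in $S$ that are not simplex functions. Then $|S'|=w+|O|-1$. These functions are linearly independent and have a common zero, so their gradients are linearly independent. They involve only $z$ and the variables $y_t$ with $t\in J$. It follows that $|O|\le|J|+1$.

*Step 3: the integer version.* By (6), (7) and convexity,
$$\mathrm{err}_p(\mathcal X_0,S)\ge\frac{\nu_0^p(K+1)^p}{|O|^{p-1}}\ge\frac{K^p}{(5k/L)^{p-1}}\ge k\left(1-\frac1L\right)^p\left(\frac L5\right)^{p-1}.$$
Since $p\le2(p-1)$ and $(1-1/L)^2>5/6$, this exceeds $k(L/6)^{p-1}$.

*Step 4: the floating-point version.* We show that a single term carries nearly all of the sum (7). Remove the factors $n^{-3}$ and $n^{-16}$ from the functions in $S'$, and regard them as linear forms in the vector
$$(z,\ 1,\ \theta y_1,\ \theta^2y_2,\ \dots,\ \theta^Ky_K).$$
With columns in this order, their coefficients form an integer matrix $G$ that annihilates this vector. It has full row rank $w+|O|-1\le k$, and its entries have absolute value at most $n^{13}$. The entries of its reduced row echelon form are ratios of minors of $G$. Their absolute values are thus at most $k!\,n^{13k}\le n^{14k}$.

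At most $w$ pivots lie in the columns of $z$. A pivot in the constant column would imply
$$1\le n^{14k}\sum_t\theta^t|y_t|\le n^{14k+2}\,\theta=1/n,$$
which is false. So at least $|O|-1$ pivots lie in the last $K$ columns. A pivot in the column of slot $t$ gives
$$\theta^t|y_t|\le n^{14k}\sum_{t'>t}\theta^{t'}|y_{t'}|\le\theta^t/n .$$
For such a slot, $0<\sigma_t(\zeta)<2$, and in particular $t\in O$.

Thus $|O|-1$ of the terms in (7) are less than $2$. The remaining term is at least $K+1-2|J|$. By (6), the distance of its point from $\mathrm{span}(S)$ is at least
$$\nu_0(K+1-2|J|)\ge K-2|J|>(1-11/L)k.\qquad∎$$

### 5.4 The memory bound and its tightness

**Theorem 13.** *Let $p\ge2$ and $n\ge k^2$, and let $L$ be an integer with $32\le L\le k^{1/12}$. Consider an $r$-pass algorithm that selects at most $k$ points from a stream of at most $n$ points in $\mathbb R^{k+1}$. It needs*
$$\Omega\!\left(\frac{nk}{r\,L^{12}\log^4k}\right)$$
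*bits of memory, with an absolute implied constant, if it achieves either of the following:*

1. *ratio $(L/6)^{p-1}$ on integer coordinates of absolute value at most $n^{22}$;*
2. *ratio $(1-11/L)^p\,k^{p-1}$ on $O(\log n)$-bit floating-point coordinates.*

*Proof.* Let $\alpha$ be the ratio, and use the corresponding version of the construction. Player $l$ supplies the tests whose slots belong to pairs $(l,c)$. Player 1 also supplies the simplex, anchor and pin points. They simulate the algorithm and obtain its output $S$. The last player answers "intersecting" exactly when $\mathrm{err}_p(\mathcal X_0,S)\le\alpha k$.

In the intersecting case, Lemma 11 shows that the answer is correct whenever the algorithm succeeds. In the disjoint case, Lemma 12 shows that it is correct whenever the algorithm succeeds and the event of Lemma 10 holds. The error probability is at most $1/3+1/20<2/5$. Proposition 2 gives $rLM=\Omega(N\kappa^2/L)$, and (3) completes the proof. ∎

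Taking $L$ to be a sufficiently large constant gives the two bounds stated in the introduction. Storing the stream takes $O(nk\log n)$ bits and solves the problem exactly, so both are tight up to $\mathrm{polylog}(n)$ factors when $r\le\mathrm{polylog}(n)$.

For integer inputs, the first bound remains nearly tight for all $k+1\le d\le n$. This follows by storing a random projection of the data, an idea of Magen and Zouzias [22] that is also used in [11].

**Proposition 14.** *Fix $p\ge1$ and $\epsilon\in(0,1)$. On integer inputs with coordinates bounded by $B\ge2$, two passes and $O((n+d)\,k\log n\,\log(dB))$ bits suffice to select $k$ points with ratio $1+\epsilon$.*

*Proof.* Let $\delta$ be a small constant multiple of $\epsilon/p$. A scaled random sign matrix $\Pi$ with $O(\delta^{-2}k\log n)$ rows preserves all norms in a fixed subspace of dimension at most $k+1$ within $1\pm\delta$, except with probability $n^{-k-1}/3$ [25, Theorem 4.6.1]. With probability at least $2/3$, it does so on the span of every $k+1$ input points. It then preserves $d(x,\mathrm{span}(S))$ within $1\pm\delta$ for all $x\in\mathcal X$ and all $S\subseteq\mathcal X$ with $|S|\le k$.

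In the first pass, store $\Pi$ and all projected points, omitting the common scale factor. Find the best $k$ projected points by exhaustive search. In the second pass, retrieve the corresponding input points. ∎

## 6 Conclusion

For fixed $k\ge2$, two passes already come arbitrarily close to the best ratio against the optimal subset that is possible when the product of passes and memory is $o(n)$. For output size $k$ and $p\ge2$, that ratio is $k^{p-1}$. For large $k$, $n\ge k^2$ and floating-point inputs in dimension $k+1$, improving it by any constant factor in a few passes requires nearly as much memory as storing the data.

Three questions remain open.

- Our proof of Theorem 13(2) uses a wide range of exponents. We do not know whether the same bound holds for polynomially bounded integers.
- For output size $s>k$, we prove only $\Omega(n/(rk^2))$, and the correct dependence on $k$ and $s$ may be larger.
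- We do not know whether the factor $1/r$ in our bounds can be attained by an algorithm when $r$ is large.
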